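# The cost in accuracy of continuous augmented Lagrangian preconditioning: sharp interior error bounds for fictitious domain methods on aligned and rotated Cartesian grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Augmenting a saddle point problem before discretization keeps the augmented block sparse, but it changes the discrete solution. We determine how this limits the augmentation parameter $\gamma$ for the distributed Lagrange multiplier formulation of an elliptic interface problem. We use equal-order multilinear elements on two Cartesian grids in two or three dimensions, under customary regularity assumptions. The ideally preconditioned spectrum clusters at $1$ with a radius of order exactly $1/\gamma$. We study the constant in the $O(h)$ interior $H^1$ error as $h\to0$ with $\gamma$ fixed. For aligned grids with mesh ratio $\theta$, and solutions that are not multilinear, this constant is comparable to
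$$\min_{p/q}\bigl(q+\gamma\,|\theta-p/q|\bigr).$$
It is therefore of order $\gamma^{1/3}$ for most ratios and $\gamma^{1/2}$ at worst. In contrast, for every ratio and almost every relative rotation of the grids, it is bounded independently of $\gamma$. On such rotated grids, if $\gamma$ depends on $h$, the method converges to a non-multilinear solution if and only if $\gamma h^2\to0$.

## 1. Introduction

Fictitious domain methods couple independent meshes through a Lagrange multiplier, and so produce saddle point systems. Let $V$ and $\Lambda\subseteq H\subseteq\Lambda'$ be Hilbert spaces, let $a_0$ be a symmetric positive semidefinite form on $V$, and let $L\colon V\to\Lambda$ be the constraint operator. A mixed method uses finite element spaces $\widetilde V_h\subset V$ and $\Lambda_h\subset H$.

Augmented Lagrangian (AL) preconditioners traditionally modify the resulting matrix algebraically [2, 4]. Benzi, Feder, Heltai and Mugnaioni [1], building on [5, 6], instead add to the variational problem the term
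$$\rho\,(Lu,Lv)_H,\qquad \rho=\gamma h^{-\alpha}. \tag{1.1}$$
Let $\widetilde A$ be the matrix of the augmented form, $B$ the constraint matrix, and $M$ the mass matrix of $\Lambda_h$. The system matrix and the ideal preconditioner are
$$\mathcal A_\gamma=\begin{pmatrix}\widetilde A&B^T\\ B&0\end{pmatrix},\qquad \mathcal P_\gamma=\begin{pmatrix}\widetilde A&B^T\\ 0&-\rho^{-1}M\end{pmatrix}. \tag{1.2}$$
This *continuous augmentation* needs no triple matrix product. For distributed multipliers, the spectral analysis of [1] selects $\alpha=2$.

### 1.1. Motivation and main contributions

The outer iteration favors a large $\gamma$. However, (1.1) also penalizes the part of $Lu_h$ that the multiplier does not see. Controlling the resulting error is identified as a difficulty in [1], where the experiments with distributed multipliers use a projected term and piecewise constant multipliers. This leaves open how much accuracy the unprojected term costs.

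The estimate of Boffi and Lovadina [5] multiplies the best approximation error by $h^{-\alpha/2}$. For linear elements and $\alpha=2$ it does not give convergence. Boillat [7] derived a rule for choosing the penalty on non-conforming grids. Locking that depends on the penalty and on the ratio of element sizes was observed numerically in beam–solid coupling [8]. The growth of error constants with a ghost penalty parameter is discussed in [9]. Feder [10] preconditions the present problem without any augmentation. We know of no published lower bound for the error caused by (1.1) in this problem.

We consider $\mathcal Q^1$–$\mathcal Q^1$–$\mathcal Q^1$ elements on two Cartesian grids, under the assumptions of Section 3. By the *error constant* we mean the interior $H^1$ error divided by $h$, as $h\to0$ with $\gamma$ fixed.

1. The spectrum of $\mathcal P_\gamma^{-1}\mathcal A_\gamma$ clusters at $1$ with a radius comparable to $1/\gamma$ (Proposition 4.1).
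2. For every mesh ratio and almost every relative rotation of the grids, the error constant is bounded uniformly in $\gamma$ (Theorem 6.2). The error in the augmented energy norm has no such bound. For non-multilinear solutions, the exponents that give convergence are exactly $\alpha<4$ (Proposition 6.3).
3. For aligned grids with mesh ratio $\theta$ and non-multilinear solutions, the error constant is bounded above and below by multiples of
$$\Phi_\theta(\gamma):=\min_{p\in\mathbb Z,\ q\in\mathbb N}\bigl(q+\gamma\,|\theta-p/q|\bigr) \tag{1.3}$$
(Theorem 7.3). For most ratios, a cluster of radius $\epsilon$ therefore multiplies the error by a factor of order $\epsilon^{-1/3}$.

We borrow several classical ideas. The correctors come from almost periodic homogenization [12], and the localization follows Nitsche and Schatz [11]. We also use Jaffard's theorem on matrices with off-diagonal decay [13], electrical networks [15], and weighted estimates of Agmon type [14].

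### 1.2. Outline

Sections 2 and 3 fix the notation and the discrete problem. Section 4 treats the spectrum. Section 5 reduces the interior error bound to the construction of a corrector. Sections 6 and 7 deal with rotated and aligned grids, and Section 8 draws conclusions.

## 2. Notation

The norm and seminorm of $H^s(D)$ are $\|\cdot\|_{s,D}$ and $|\cdot|_{s,D}$. We omit the domain when it is clear. The distance from $y$ to the integer lattice is $[\![y]\!]$, and $\mathbb N=\{1,2,\dots\}$.

The mesh ratio $\theta$ lies in a fixed interval $[1/\theta_*,\theta_*]$ with $\theta_*\ge2$. Positive constants $c,C$ never depend on $h$ or $\gamma$. They may depend on the domains, coefficients, data and fixed cutoff functions. Unless stated otherwise, they depend on $\theta$ only through $\theta_*$.

The symbols $O(\cdot)$ and $o(\cdot)$, and the requirement that $h$ be small, may also depend on $\gamma$, on $\theta$ and on the rotation. A quantity is *negligible* if it is $O(h^N)$ for every $N$.

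## 3. Augmented Lagrangian formulation

Let $\Omega_2\Subset\Omega$ be boxes in $\mathbb R^d$, $d\in\{2,3\}$, not necessarily parallel. Set $\Omega_1=\Omega\setminus\overline\Omega_2$ and $\Gamma=\partial\Omega_2$, and let $\beta_2>\beta>0$ be constants. Take $V=H^1_0(\Omega)\times H^1(\Omega_2)$, $\Lambda=H^1(\Omega_2)$ and $H=L^2(\Omega_2)$. For $\tilde v=(v,v_2)$ and $\tilde w=(w,w_2)$, put $L\tilde v=v|_{\Omega_2}-v_2$ and
$$a_0(\tilde v,\tilde w)=\beta(\nabla v,\nabla w)_\Omega+(\beta_2-\beta)(\nabla v_2,\nabla w_2)_{\Omega_2},\qquad F(\tilde v)=(f,v)_\Omega+(f_2-f,v_2)_{\Omega_2}.$$
The formulation of [3] seeks $\tilde u=(u,u|_{\Omega_2})$ and $\lambda\in\Lambda'$ such that
$$a_0(\tilde u,\tilde v)+\langle L\tilde v,\lambda\rangle=F(\tilde v)\qquad\forall\tilde v\in V. \tag{3.1}$$

We make two standing assumptions. The first is the customary piecewise regularity (see [3, 17]): for some $\tau\in(\frac12,1]$ and all square-integrable data,
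$$\|u\|_{1+\tau,\Omega_1}+\|u\|_{1+\tau,\Omega_2}\le C(\|f\|_0+\|f_2\|_0).$$
The second is that the given $f_2$, and hence $u$, is smooth in the interior of $\Omega_2$.

### 3.1. Discrete problem

The boxes $\Omega$ and $\Omega_2$ are divided into cubes of sides $h$ and $h_2$. We let $h\to0$ with $\theta=h/h_2$ fixed, as under uniform refinement. Let $V_h\subset H^1_0(\Omega)$ and $V_{2,h}=\Lambda_h$ be the continuous $\mathcal Q^1$ spaces, with nodal interpolants $I_h$ and $I_{2,h}$. Set $\rho=\gamma h_2^{-2}$, with $\gamma\ge0$.

As in [1], $\pi_H$ is the $H$-orthogonal projector onto $\Lambda_h$, and $\kappa=I-\pi_H$. The discrete constraint reads $u_{2,h}=\pi_Hu_h$. For $v\in V_h$ we therefore write $\tilde v=(v,\pi_Hv)$, so that $L\tilde v=\kappa v$. The augmented solution $u_h\in V_h$ satisfies
$$a_\gamma(u_h,v):=a_0(\tilde u_h,\tilde v)+\rho(\kappa u_h,\kappa v)_H=F(\tilde v)\qquad\forall v\in V_h.$$
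We set $\|v\|_\gamma^2=a_\gamma(v,v)$. By (3.1), for all $z,v\in V_h$,
$$a_\gamma(u_h-z,v)=a_0(\tilde u-\tilde z,\tilde v)+\langle\kappa v,\lambda\rangle-\rho(\kappa z,\kappa v)_H. \tag{3.2}$$
Algebraic and projected augmentations give the same solution as $\gamma=0$.

The unfitted interface limits the global rate, so we measure the error in a fixed subdomain $D\Subset\Omega_2$:
$$e_h=|u-u_h|_{1,D}+|u-u_{2,h}|_{1,D},\qquad E^-(\gamma)=\liminf_{h\to0}\frac{e_h}h,\qquad E^+(\gamma)=\limsup_{h\to0}\frac{e_h}h.$$

### 3.2. Preliminary estimates

We use three standard facts [11, 16].

- **(P1)** $\|\kappa v\|_0+h^{1/2}\|\kappa v\|_{0,\Gamma}+h|\kappa v|_1\le Ch|v|_{1,\Omega_2}$. The right-hand side may be replaced by $Ch^{1+s}\|v\|_{1+s,\Omega_2}$ for $0\le s\le1$.
- **(P2)** At a fixed positive distance from the support of $v$, the function $\pi_Hv$ and its gradient are negligible relative to $\|v\|_0$. This is the geometric decay of the inverse mass matrix.
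- **(P3)** For $\varphi\in C_c^\infty(\Omega_2)$ and $v\in V_h$, the function $y=\varphi v-I_h(\varphi v)$ satisfies $\|y\|_0+h|y|_1\le Ch^2\|v\|_1$. The same holds in $V_{2,h}$.

By Green's formula, $\lambda$ is the sum of a function in $L^2(\Omega_2)$ and the density $(\beta_2-\beta)\partial_nu\in L^2(\Gamma)$. Hence
$$|\langle\kappa v,\lambda\rangle|\le Ch^{1/2}|v|_{1,\Omega_2}. \tag{3.3}$$
By (P2), the factor $h^{1/2}$ improves to $h$ if $v$ is supported in a fixed compact subset of $\Omega_2$.

**Lemma 3.1.** *Let $\mathcal E(v)=|u-v|_{1,\Omega}+|u-\pi_Hv|_{1,\Omega_2}+\rho^{1/2}\|\kappa v\|_0$. For all $\gamma\ge0$,*
$$\mathcal E(u_h)\le C\Bigl(h^{1/2}+\inf_{z\in V_h}\mathcal E(z)\Bigr). \tag{3.4}$$
*If $\gamma\le h^{1-2\tau}$, then $\mathcal E(u_h)\le Ch^{1/2}$ and $\|u-u_h\|_{0,\Omega}\le Ch$.*

*Proof.* Taking $v=u_h-z$ in (3.2) and using (3.3) gives (3.4).

Let $\bar u\in H^{1+\tau}(\mathbb R^d)$ be an extension of $u|_{\Omega_2}$ supported in $\Omega$, and let $y=u-\bar u$, which vanishes in $\Omega_2$. On a strip $S$ of width $Ch$ around $\Gamma$, the Poincaré inequality and the strip estimate of [18] give
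$$h^{-1}\|y\|_{0,S}+|y|_{1,S}\le Ch^{1/2}\|y\|_{1+\tau,\Omega_1}.$$
Let $\phi_h$ vanish within distance $6h$ of $\Omega_2$, equal one beyond distance $7h$, and satisfy $|\nabla\phi_h|\le1/h$. Let $z$ be the Scott–Zhang interpolant of $\bar u+\phi_hy$. Then $|u-z|_1\le Ch^{1/2}$. In $\Omega_2$, $z$ is the interpolant of $\bar u$, so $\|\kappa z\|_0+h|u-\pi_Hz|_1\le Ch^{1+\tau}$. Thus $\mathcal E(z)\le C(h^{1/2}+\gamma^{1/2}h^\tau)\le Ch^{1/2}$.

Now let $(\tilde w,\mu)$ solve (3.1) with $f=f_2=u-u_h$, and let $w_h$ be its discrete approximation. By (3.1) and (3.2),
$$\|u-u_h\|_0^2=a_0(\tilde w-\tilde w_h,\tilde u-\tilde u_h)+\rho(\kappa u_h,\kappa w_h)_H-\langle\kappa w_h,\lambda\rangle-\langle\kappa u_h,\mu\rangle.$$
Each term is at most $Ch\|u-u_h\|_0$. For the last two, use $\kappa^2=\kappa$ and apply (3.3) to $\kappa w_h$ and $\kappa u_h$. ∎

## 4. Preconditioning and spectral analysis

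The first part of the next result holds in the abstract setting of Section 1, whenever $\widetilde A$ is positive definite.

**Proposition 4.1.** *The smallest eigenvalue $\eta$ of $\mathcal P_\gamma^{-1}\mathcal A_\gamma$ satisfies*
$$1-\eta=\max_{\mu\in\Lambda_h,\ \|\mu\|_H=1}\ \min_{v\in\widetilde V_h}\bigl(\|\mu-Lv\|_H^2+\rho^{-1}a_0(v,v)\bigr). \tag{4.1}$$
*Hence the spectrum clusters at $1$ as $\gamma\to\infty$ if and only if $\Lambda_h\subset L(\widetilde V_h)$. For the discretization of Section 3, $\gamma\ge1$ and $h\le c$,*
$$c/\gamma\le1-\eta\le C/\gamma.$$

*Proof.* The matrix $\mathcal A_\gamma\mathcal P_\gamma^{-1}$ is block lower triangular, with diagonal blocks $I$ and $\rho B\widetilde A^{-1}B^TM^{-1}$. The Rayleigh quotient of the pencil $(\rho B\widetilde A^{-1}B^T,M)$ at a unit $\mu$ is
$$\max_v\bigl(2(Lv,\mu)_H-\|Lv\|_H^2-\rho^{-1}a_0(v,v)\bigr).$$
Subtracting this from $1$ gives (4.1). As $\gamma\to\infty$, the right-hand side of (4.1) decreases to $\max_\mu\operatorname{dist}_H(\mu,L(\widetilde V_h))^2$.

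For $\widetilde V_h=V_h\times V_{2,h}$, the choice $v=(0,-\mu)$ and an inverse inequality give the upper bound. For the lower bound, let $\mu$ be the normalized difference of two neighboring interior basis functions. It has zero mean, so $(\mu,Lv)_H\le Ch|Lv|_1$. Therefore, for every $v$,
$$1\le\|\mu-Lv\|_H+Ch\,a_0(v,v)^{1/2}\le C\gamma^{1/2}\bigl(\|\mu-Lv\|_H^2+\rho^{-1}a_0(v,v)\bigr)^{1/2}.\qquad∎$$

**Remark 4.2.** The inclusion fails for piecewise constant multipliers on more than one cell, because $L(\widetilde V_h)$ consists of continuous functions. With equal-order elements, increasing $\gamma$ does produce the clustering described in [1].

## 5. Interior error analysis

We use the coordinate $t=(x-x_0)/h$, in which the background nodes form $\mathbb Z^d$. The immersed nodes are then given by
$$\Theta t+s\in\mathbb Z^d,\qquad\Theta=\theta Q,$$
where $Q$ is a rotation and the shift $s$ may depend on $h$. Let $\mathcal V$ and $\mathcal V_2$ be the continuous $\mathcal Q^1$ spaces on these two infinite grids, with interpolants $\mathcal I$ and $\mathcal I_2$.

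For a function $y(t)$ that depends on $s$, let $\|y\|_*^2$ be the upper limit, as $R\to\infty$, of the supremum of the means of $|y|^2$ over all cubes of side $R$ and all $s$.

**Definition 5.1.** A *corrector of size* $K\ge1$ assigns to each quadratic monomial $P$ and each shift $s$ functions $Z\in\mathcal V$, $Z_2\in\mathcal V_2$ and $r$ with the following properties.

1. The functions $\chi=Z-P$ and $\chi_2=Z_2-P$ are bounded in $W^{1,\infty}$, and $r$ is bounded in $L^\infty$, uniformly in $s$. These bounds may depend on $\gamma$.
2. $\|\nabla\chi\|_*+\gamma^{1/2}\|Z-Z_2-r\|_*\le K$.
3. For compactly supported $y\in\mathcal V$ and $y_2\in\mathcal V_2$, one has $\int ry_2=0$ and $\gamma|\int ry|\le K\|\nabla y\|_{L^1}$.

Complex-valued correctors are allowed, since their real parts have the same properties.

**Lemma 5.2.** *For $\varphi\in C_c^\infty(\Omega_2)$, $v,w\in V_h$ and small $h$, we have $\|I_h(\varphi v)\|_\gamma\le C\|v\|_\gamma$ and*
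$$|a_\gamma(I_h(\varphi w),v)-a_\gamma(w,I_h(\varphi v))|\le C(\|w\|_0+\gamma h\|w\|_1)\|v\|_1.$$

*Proof.* We have
$$\pi_HI_h(\varphi v)-\varphi\pi_Hv=\pi_H(I_h(\varphi v)-\varphi v)+\pi_H(\varphi\kappa v)-\kappa(\varphi\pi_Hv).$$
For $\mu\in\Lambda_h$, (P3) and an inverse inequality give
$$(\varphi\kappa v,\mu)=(\kappa v,\varphi\mu-I_{2,h}(\varphi\mu))\le Ch\|\kappa v\|_0\|\mu\|_0.$$
This bounds the middle term, and (P1) and (P3) bound the other two. Thus $I_h(\varphi v)$, $\pi_HI_h(\varphi v)$ and $\kappa I_h(\varphi v)$ equal $\varphi v$, $\varphi\pi_Hv$ and $\varphi\kappa v$, up to remainders $y$ with $\|y\|_0+h|y|_1\le Ch^2\|v\|_1$. The first claim follows once $\gamma h^2\le1$.

In the second claim, the remainders contribute at most $C(1+\gamma)h\|w\|_1\|v\|_1$, and $h\|w\|_1\le C\|w\|_0$. The leading penalty terms cancel. Finally,
$$(\nabla(\varphi w),\nabla v)-(\nabla w,\nabla(\varphi v))=(w,\nabla\varphi\cdot\nabla v+\operatorname{div}(v\nabla\varphi)),$$
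and the same identity holds for $\pi_Hw$ and $\pi_Hv$. ∎

**Theorem 5.3.** *If there is a corrector of size $K$, then $E^+(\gamma)\le CK$.*

*Proof.* Choose $\varphi_0,\varphi_1,\varphi_2,u^\circ\in C_c^\infty(\Omega_2)$ such that $\varphi_0=1$ near $\overline D$, $\varphi_{j+1}=1$ near $\operatorname{supp}\varphi_j$, and $u^\circ=u$ near $\operatorname{supp}\varphi_2$. Write the quadratic Taylor term of $u^\circ$ at $x$ as $\sum_Pg_P(x)P$. Define
$$z=I_h\Bigl(u^\circ+h^2\sum_Pg_P\chi_P(t)\Bigr),\qquad z_2=I_{2,h}\Bigl(u^\circ+h^2\sum_Pg_P\chi_{2,P}(t)\Bigr).$$

On a background cell with center $x_c$, the first bracket is the sum of an affine function, $h^2\sum g_P(x_c)Z_P$, and a remainder. The remainder is $O(h^3)$ and has gradient $O(h^2)$, and only the remainder is changed by interpolation. The same holds for the second bracket on immersed cells. Hence
$$\|u^\circ-z\|_0=O(h^2),\qquad|u^\circ-z|_1+|u^\circ-\pi_Hz|_1\le CKh,$$
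and
$$\rho(\kappa z,\kappa v)_H=\rho(z-z_2,\kappa v)_H=\gamma\theta^2\sum_P\bigl(g_P(Z_P-Z_{2,P}),\kappa v\bigr)_H+O(h^2)\|v\|_1.$$

Since $\gamma^{1/2}\|\kappa v\|_0\le Ch\|v\|_\gamma$, replacing $Z_P-Z_{2,P}$ by $r_P$ costs at most $CKh\|v\|_\gamma$. By (P3) and property 3,
$$\gamma|(g_Pr_P,\kappa v)|\le\gamma\bigl|(r_P,I_h(g_Pv)-I_{2,h}(g_P\pi_Hv))\bigr|+O(h^2)\|v\|_1\le CKh\|v\|_1.$$
Let $w=u_h-z$. By (3.2), (P2) and the interior form of (3.3), we obtain $|a_\gamma(w,v)|\le CKh\|v\|_\gamma$ whenever $\operatorname{supp}v\subset\operatorname{supp}\varphi_2$.

Set $w_j=I_h(\varphi_jw)$. Lemma 3.1 gives $\|w_j\|_0\le Ch$, and so $\|w_2\|_1\le C$. For $j=0,1$ we have $w_j=I_h(\varphi_jw_{j+1})$. Also, $w-w_{j+1}$ vanishes near $\operatorname{supp}\varphi_j$, so $a_\gamma(w-w_{j+1},I_h(\varphi_jv))$ is negligible relative to $\|v\|_1$. Lemma 5.2, applied to $w_{j+1}$ and $v=w_j$, now yields
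$$\|w_j\|_\gamma\le C(Kh+\gamma h\|w_{j+1}\|_1).$$
For $j=1$ this gives $\|w_1\|_1=O(h)$. For $j=0$ it then gives $\|w_0\|_\gamma\le CKh+O(h^2)$. On $D$ we have $w=w_0$, and $\pi_H(w-w_0)$ is negligible. ∎

**Remark 5.4.** The choice $Z=\mathcal IP$, $Z_2=\mathcal I_2P$, $r=0$ is a corrector of size $C(1+\gamma^{1/2})$. Thus $E^+(\gamma)\le C(1+\gamma^{1/2})$ for every rotation and every ratio. In particular $E^+(0)\le C$.

Better correctors will be built from the exponentials
$$e_{km}(t)=\exp\bigl(2\pi\mathrm i\,(k\cdot(\Theta t+s)-m\cdot t)\bigr),\qquad k,m\in\mathbb Z^d,$$
whose frequencies are $\xi_{km}=\Theta^Tk-m$. Suppose that $\sum|c_{km}|<\infty$ and that at most $\nu$ nonzero terms share any one frequency. Then Parseval's identity for mean values and the Cauchy–Schwarz inequality give
$$\Bigl\|\sum c_{km}e_{km}\Bigr\|_*^2\le\nu\sum|c_{km}|^2, \tag{5.1}$$
with equality when $\nu=1$.

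## 6. Rotated grids

In this section constants may depend on $\Theta$. We call the grids *transversal* if no face of one is parallel to a face of the other.

**Lemma 6.1.** *Let the grids be transversal. For every immersed face there is a ball $b$, contained in the union of the two adjacent closed cells, such that for all $v\in\mathcal V$ and $v_2\in\mathcal V_2$ the jump of $\partial_nv_2$ on that face is bounded pointwise by $C\|v-v_2\|_{0,b}$.*

*Proof.* The points of the face within distance $\delta$ of its boundary or of a background grid plane have measure at most $C\delta$. For a fixed small $\delta$, some point of the face is therefore the center of a ball $b$ of radius $\delta$ that lies in one background cell and in the two immersed cells.

On each half of $b$, the function $v-v_2$ is a polynomial of degree at most $d$. Its normal derivative has the same jump as that of $-v_2$, and this jump is a polynomial on the face. Equivalence of norms proves the claim. ∎

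We shall use Jaffard's theorem [13] in the following form. Let a matrix be indexed by points of $\mathbb R^d$, with boundedly many indices in each unit cube. Suppose its entries are bounded by $C(1+\text{distance})^{-a}$ for some $a>d$, and that it is invertible on $\ell^2$. Then the entries of its inverse obey a bound of the same form.

**Theorem 6.2.** *Let the grids be transversal, and assume that*
$$\sum_{k\in\mathbb Z^d\setminus\{0\}}|k|^{-6}\,[\![\Theta^Tk]\!]^{-1}<\infty. \tag{6.1}$$
*Then $\sup_{\gamma\ge0}E^+(\gamma)<\infty$. For every $\theta$, both hypotheses hold for almost every rotation $Q$.*

*Proof.* By (6.1) the frequencies $\xi_{km}$ are distinct. We may therefore identify functions with their coefficient arrays in $\ell^2$, with rows indexed by $k$ and columns by $m$.

*Step 1: a spanning family.* Let
$$\varsigma(\xi)=\prod_j\Bigl(\frac{\sin\pi\xi_j}{\pi\xi_j}\Bigr)^2,\qquad w(\xi)=\prod_j(1+|\xi_j|)^{-2}.$$
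By Poisson summation,
$$U_k:=\mathcal Ie_{k0}=\sum_m\varsigma(\xi_{km})e_{km},\qquad W_m:=\mathcal I_2e_{0m}=\sum_k\varsigma(\Theta^{-T}\xi_{km})e_{km}.$$

Call $(k,m)$ *close* if $|\xi_{km}|\le\min(1,\theta)/4$. Each $k$ and each $m$ belongs to at most one close pair. For a close pair, rescale $U_k$ and $W_m$ by bounded factors so that both have coefficient $1$ at $e_{km}$. Each of their other coefficients contains a squared sine bounded by $C|\xi_{km}|^2$.

Let $\mathcal F$ consist of three kinds of functions:

- all the $U_k$;
- the $W_m$ for which $m$ is in no close pair;
- the quotients $(U_k-W_m)/|\xi_{km}|^2$, for close pairs other than $(0,0)$.

Since $U_0=W_0=1$, the span of $\mathcal F$ contains every $U_k$ and every $W_m$. We place a function of the first kind at the point $\Theta^Tk$, and the others at $m$.

*Step 2: decay of the Gram matrix.* Each member of $\mathcal F$ is a sum of at most two parts. One lies in a single row and has coefficients bounded by $Cw(\xi)$, where $\xi$ is the frequency. The other lies in a single column and has coefficients bounded by $Cw(\Theta^{-T}\xi)$. Different rows are orthogonal, and so are different columns. A row and a column share one entry.

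By transversality, the direction of any $\xi$ is uniformly far from all the axes of at least one grid. In the coordinates of that grid, two components of $\xi$ are comparable to $|\xi|$. Hence
$$w(\xi)\,w(\Theta^{-T}\xi)\le C(1+|\xi|)^{-6}.$$
The Gram matrix $G$ of $\mathcal F$ therefore has off-diagonal decay of order $6>d$. In particular it is bounded on $\ell^2$.

*Step 3: invertibility.* Write a finite combination $y$ of members of $\mathcal F$ as $v-v_2$, with $v$ a combination of the $U_k$ and $v_2=\sum_{m\ne0}b_mW_m$. At the nodes, the jumps of $\partial_nv_2$ are $\theta$ times the second differences of $v_2$. Squaring the bound of Lemma 6.1 and taking means gives
$$\sum_m|b_m|^2\,[\![\Theta^{-T}m]\!]^4\le C\|y\|_*^2.$$
So the coefficients of $y$ of the second and third kinds have $\ell^2$ norm at most $C\|y\|_*$. Since $G$ is bounded, the remaining part of $y$ also has norm at most $C\|y\|_*$. The $U_k$ are orthogonal and their norms are bounded below, so their coefficients obey the same bound. Thus $G\ge cI$.

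*Step 4: the corrector.* For a quadratic monomial $P$ we have
$$\mathcal IP-P=\tfrac12\sum_j(\partial_{jj}P)\{t_j\}(1-\{t_j\}),$$
where braces denote fractional parts. This function lies in row $0$ and has coefficients bounded by $Cw(\xi)$. Likewise $\mathcal I_2P-P$ lies in column $0$, with coefficients bounded by $Cw(\Theta^{-T}\xi)$.

Let
$$r=\mathcal IP-\mathcal I_2P+\sum_{y\in\mathcal F}c_y\,y$$
be the component of $\mathcal IP-\mathcal I_2P$ orthogonal to $\mathcal F$. By Step 2, the right-hand side of the normal equations decays with order $6$. Jaffard's theorem then gives
$$|c_y|\le C(1+|\text{position of }y|)^{-6}.$$
The members of $\mathcal F$ have uniformly summable coefficients. Hence the series converges uniformly in $t$ and $s$.

The integral of $r$ against the background basis function at the node $i$ is
$$\sum_ke_{k0}(i)\sum_mr_{km}\,\varsigma(\xi_{km}),$$
where $r_{km}$ are the coefficients of $r$. It vanishes because $r$ is orthogonal to every $U_k$. In the same way, $r$ annihilates the immersed basis functions. This is property 3 of Definition 5.1.

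Truncate the series so that its tail is at most $(1+\gamma)^{-1/2}$ in $L^\infty$. Group $\mathcal IP$ with the multiples of the $U_k$, and $\mathcal I_2P$ with those of the $W_m$. This writes the truncated sum as $Z-Z_2$, and property 1 holds. Since $\|\nabla U_k\|_{L^\infty}\le C[\![\Theta^Tk]\!]$,
$$\|\nabla\chi\|_{L^\infty}\le C+C\sum_{k\ne0}|k|^{-6}[\![\Theta^Tk]\!]^{-1},$$
wherever the series is truncated. The size of the corrector is thus independent of $\gamma$, and Theorem 5.3 applies.

*Step 5: almost every rotation.* Transversality fails only on a null set. For random $Q$, the point $\Theta^Tk$ is uniformly distributed on a sphere of radius $\theta|k|$. So $[\![\Theta^Tk]\!]\le\delta$ has probability at most $C\delta^{d-1}$. With $\delta=|k|^{-5/2}$ these probabilities are summable for $d=2,3$. By the Borel–Cantelli lemma, almost surely every term of (6.1) is finite and all but finitely many are at most $|k|^{-7/2}$. ∎

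The next result shows how fast $\gamma$ may grow under refinement.

**Proposition 6.3.** *Let the grids be transversal, and suppose that $u|_{\Omega_2}$ is not multilinear in the coordinates of the immersed grid.*

1. *If $v_h\in V_h$ and $v_h\to u$ in $H^1(\Omega)$, then $\liminf h^{-2}\|\kappa v_h\|_0\ge c$.*
2. *If $\gamma$ depends on $h$, then $u_h\to u$ in $H^1(\Omega)$ if and only if $\gamma h^2\to0$. For $\rho$ proportional to $h^{-\alpha}$, this means $\alpha<4$.*

*Proof.* Work in the immersed coordinates, and choose $j$ and $\varphi\in C_c^\infty(\Omega_2)$ with $(\partial_{jj}u,\varphi)\ne0$. The distribution $\partial_{jj}\pi_Hv_h$ consists of jumps across faces. Rescaling Lemma 6.1 and summing gives
$$|\langle\partial_{jj}\pi_Hv_h,\varphi\rangle|\le Ch^{-2}\|\kappa v_h\|_0.$$
The left-hand side tends to $|(\partial_{jj}u,\varphi)|$, which proves the first claim.

Suppose that $\gamma h^2\to0$. For $\psi\in C_c^\infty(\Omega)$ we have $\rho\|\kappa I_h\psi\|_0^2\le C\gamma h^2\to0$. Convergence follows from (3.4) and density.

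Conversely, suppose that $u_h\to u$. Then
$$\rho\|\kappa u_h\|_0^2=F(\tilde u_h)-a_0(\tilde u_h,\tilde u_h)\to F(\tilde u)-a_0(\tilde u,\tilde u)=0.$$
By the first claim, $\gamma h^2\to0$. ∎

**Remark 6.4.** By the first claim, every convergent approximation has a penalty contribution $\rho^{1/2}\|\kappa v_h\|_0\ge c\gamma^{1/2}h$. The test function $\varphi$ shows that this contribution already arises in the interior. So quasi-optimality in the augmented norm cannot give Theorem 6.2. The mismatch between the two grids is harmless there because, to leading order, it is orthogonal to both finite element spaces.

## 7. Aligned grids

We now take $Q=I$, so that $\Omega_2$ is parallel to $\Omega$. This is the geometry of the three-dimensional experiments with distributed multipliers in [1]. Lemma 6.1 no longer holds, because parallel grid planes can be arbitrarily close.

### 7.1. Upper bound

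**Lemma 7.1.** *There is a corrector of size $C\Phi_\theta(\gamma)$.*

*Proof.* By Remark 5.4 we may assume $\gamma\ge1$. For a mixed monomial take $Z=Z_2=P$ and $r=0$. It remains to treat $P=t_j^2/2$. We use functions of the single variable $t=t_j$, so that $k,m\in\mathbb Z$. Put $\zeta=\zeta_{km}=2\pi(k\theta-m)$. In the sums below, terms with zero numerator are omitted.

*Step 1: arithmetic.* Let $(p,q)$ attain the minimum in (1.3), and let $\varepsilon=|\theta-p/q|$. Then $p$ and $q$ are coprime. For $0<k<q$ and any $m$, minimality gives $|\theta-m/k|>\varepsilon$. So $1/(kq)\le|p/q-m/k|\le2|\theta-m/k|$, that is,
$$[\![k\theta]\!]\ge\frac1{2q}\qquad(0<|k|<q). \tag{7.1}$$

Let $k(m)=\lfloor m/\theta+\frac12\rfloor$. Each $k$ has boundedly many preimages under this map, and $|\zeta_{km}|\ge c|k-k(m)|$. If a sequence satisfies $|y_{k+1}-y_k|\le1/q$, it follows that
$$\sup_k\sum_m\frac{(y_k-y_{k(m)})^2}{\zeta^4}+\sup_m\sum_k\frac{(y_k-y_{k(m)})^2}{\zeta^4}\le\frac C{q^2}. \tag{7.2}$$

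*Step 2: the ansatz.* For $k\theta\notin\mathbb Z$ and $m/\theta\notin\mathbb Z$, set
$$X_k=-\sum_m\frac{e_{km}}{\zeta^2},\qquad Y_m=-\sum_k\frac{e_{km}}{\zeta^2}.$$
Define $X_0$ and $Y_0$ in the same way, with $t^2/2$ in place of the term $-e_{00}/\zeta_{00}^2$. By Poisson summation, $X_k''$ and $Y_m''$ are supported on the background and immersed nodes, respectively. Thus $X_k\in\mathcal V$ and $Y_m\in\mathcal V_2$.

We take $Z=\sum\mathsf a_kX_k$ and $Z_2=\sum\mathsf b_mY_m$, with finitely many nonzero coefficients and $\mathsf a_0=\mathsf b_0=1$. Then $\chi$ and $\chi_2$ have property 1, and
$$Z-Z_2=-\sum_{k,m}\frac{\mathsf a_k-\mathsf b_m}{\zeta^2}\,e_{km}. \tag{7.3}$$

In both cases below, $\mathsf a_k\ne0$ with $k\neq0$ will imply $k\notin q\mathbb Z$ and $[\![k\theta]\!]\ge1/(2q)$. On $(i,i+1)$, the derivative $X_k'$ is $e_{k0}(i)$ times a constant of modulus $1/(2|\sin\pi k\theta|)$. Let $\mathcal B_l=\{lq,\dots,(l+1)q\}$. By (7.1), the numbers $k\theta$ for $k$ interior to one block are $1/(2q)$-separated modulo $1$. So the sum of $\sin^{-2}\pi k\theta$ over the indices used in one block is at most $Cq^2$. Using orthogonality within each block and the triangle inequality between blocks, we obtain
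$$\|\chi'\|_*\le\tfrac12+Cq\sum_l\max_{\mathcal B_l}|\mathsf a|. \tag{7.4}$$

*Step 3: the case $q^2\varepsilon>c_0:=1/(8\theta_*)$.* Take $r=0$ and the tent
$$\mathsf a_k=(1-|k|/q)_+,\qquad\mathsf b_m=\mathsf a_{k(m)}.$$
By (7.1), all the required $X_k$ and $Y_m$ exist, and boundedly many terms of (7.3) share a frequency. By (7.2),
$$\sum_{k,m}(\mathsf a_k-\mathsf b_m)^2/\zeta^4\le C/q. \tag{7.5}$$
Hence $\|\chi'\|_*\le Cq$. By (5.1),
$$\gamma\|Z-Z_2\|_*^2\le C\gamma/q\le C\gamma q\varepsilon\le C\Phi_\theta(\gamma)^2.$$

*Step 4: the case $q^2\varepsilon\le c_0$.* Let $n=\lfloor\min(\gamma,c_0/(q^2\varepsilon))\rfloor\ge1$, with $n=\lfloor\gamma\rfloor$ if $\varepsilon=0$. We use coefficients supported in the box $|k|\le nq$, $|m|\le np$.

In the box, $|k|\varepsilon\le c_0/q$. This has three consequences:

- $[\![k\theta]\!]\ge1/(2q)$ for $k\notin q\mathbb Z$;
- $k(lp)=lq$ for $|l|\le n$, and so $|k(m)|\le nq$;
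- $\zeta_{km}\ne0$ unless $(k,m)=(lq,lp)$ for some $l$. In particular, $Y_m$ exists for $m\notin p\mathbb Z$.

Call $\mathsf x=(\mathsf a,\mathsf b)$ *admissible* if $\mathsf a_{lq}=\mathsf b_{lp}=:\mathsf x^l$ for $|l|\le n$. Define
$$\mathsf E(\mathsf x)={\sum}'(\mathsf a_k-\mathsf b_m)^2/\zeta^4,$$
where the prime denotes the box without the pairs $(lq,lp)$. This is the energy of an electrical network with terminals indexed by $l$. We denote its bilinear form by $\mathsf E(\cdot,\cdot)$.

Consecutive indices $k$ and $k+1$ have a common $m$ in the box with $|\zeta_{km}|,|\zeta_{k+1,m}|\le C$. Also $|\zeta_{k(m),m}|\le C$. Therefore
$$\sum(\mathsf a_{k+1}-\mathsf a_k)^2+\sum(\mathsf b_m-\mathsf a_{k(m)})^2\le C\mathsf E(\mathsf x), \tag{7.6}$$
with sums over the box. If $\mathsf x^l=0$ for $l\ne0$, then $\mathsf a$ vanishes at an end of every block, and so
$$\sum_l\max_{\mathcal B_l}\mathsf a^2\le Cq\,\mathsf E(\mathsf x),\qquad\sum\mathsf a_k^2+\sum\mathsf b_m^2\le Cq^2\mathsf E(\mathsf x). \tag{7.7}$$

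Let $\mathsf x$ minimize $\mathsf E$ subject to $\mathsf x^0=1$ and $\mathsf x^l=0$ for $l\ne0$. The tent is a competitor, so $\mathsf E(\mathsf x)\le C/q$ by (7.5). Truncation shows that $0\le\mathsf x\le1$.

On the primed pairs define the currents $\mathsf j_{km}=(\mathsf a_k-\mathsf b_m)/\zeta^4$. By minimality, their sum along a row $k\notin q\mathbb Z$ or a column $m\notin p\mathbb Z$ is zero. Define $\mathsf j_{lq,lp}$ so that column $lp$ also has zero sum, and let $\mathsf J_l$ be the resulting sum of row $lq$. Then
$$\mathsf E(\mathsf x,\mathsf y)=\sum_l\mathsf J_l\,\mathsf y^l\qquad\text{for all admissible }\mathsf y.$$
For $l\neq0$, every entry of row $lq$ is nonpositive. Hence $\mathsf J_l\le0$ and $|\mathsf j_{lq,lp}|\le|\mathsf J_l|$.

*Step 5: decay.* Let $\omega$ be the admissible vector with entries $\omega_k=1+|k|/q$ and $\omega_{k(m)}$. Expanding the squares gives
$$\mathsf E(\omega\mathsf x)=\mathsf E(\mathsf x,\omega^2\mathsf x)+{\sum}'\mathsf a_k\mathsf b_m(\omega_k-\omega_{k(m)})^2/\zeta^4.$$
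The first term equals $\mathsf J_0=\mathsf E(\mathsf x)$. The second is at most $C\mathsf E(\mathsf x)$, by (7.2) and (7.7). Thus
$$\mathsf E(\omega\mathsf x)\le C/q. \tag{7.8}$$
Apply (7.7) to $\omega\mathsf x$ and use the Cauchy–Schwarz inequality. This gives $\sum_l\max_{\mathcal B_l}\mathsf a\le C$, and so $\|\chi'\|_*\le Cq$ by (7.4).

Next, $\sum_l\mathsf J_l=\mathsf E(\mathsf x,1)=0$, and therefore
$$\sum_l|l||\mathsf J_l|=-\mathsf E(\mathsf x,\omega)\le\Bigl({\sum}'\frac{\omega_k^2(\mathsf a_k-\mathsf b_m)^2}{\zeta^4}\Bigr)^{1/2}\Bigl({\sum}'\frac{(\omega_k-\omega_{k(m)})^2}{\omega_k^2\,\zeta^4}\Bigr)^{1/2}\le\frac Cq. \tag{7.9}$$
For the first factor we used (7.2), (7.7), (7.8) and the identity
$$\omega_k(\mathsf a_k-\mathsf b_m)=(\omega_k\mathsf a_k-\omega_{k(m)}\mathsf b_m)-\mathsf b_m(\omega_k-\omega_{k(m)}).$$
For the second we used (7.2) and $\sum\omega_k^{-2}\le Cq$.

*Step 6: property 3.* Let $R=\sum\mathsf j_{km}e_{km}$, summed over the whole box, and set $r=R''$. All column sums are zero, so $R$ vanishes at the immersed nodes. At the background nodes, $R(i)=\sum_l\mathsf J_l\,e_{lq,0}(i)$. By (7.9),
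$$|R(i+1)-R(i)|\le2\pi q\varepsilon\sum_l|l||\mathsf J_l|\le C\varepsilon.$$
One integration by parts gives $\int ry_2=0$ and $\gamma|\int ry|\le C\gamma\varepsilon\|\nabla y\|_{L^1}$.

*Step 7: the remainder.* In $Z-Z_2-r$ the primed terms cancel. The pairs $(lq,lp)$ contribute at most
$$\sum_l|\mathsf J_l|(2\pi lq\varepsilon)^2\le C\varepsilon$$
in $L^\infty$, by (7.9) and $nq\varepsilon\le1$. It remains to bound the terms of (7.3) outside the box.

For $|k|\le nq$ put $d_k=1+nq-|k|$. For $k$ and $m$ in the box,
$$\sum_{|m'|>np}\zeta_{km'}^{-4}\le Cd_k^{-3},\qquad\sum_{|k'|>nq}\zeta_{k'm}^{-4}\le Cd_{k(m)}^{-3}.$$
Since $\mathsf a_{\pm nq}=0$, (7.6) and (7.8) give $\omega_k^2\mathsf a_k^2\le Cd_k/q$ and $\omega_{k(m)}^2\mathsf b_m^2\le Cd_{k(m)}/q$. So the squared coefficients outside the box sum to at most
$$\frac Cq\sum_{|k|\le nq}\omega_k^{-2}d_k^{-2}\le\frac C{qn^2},$$
as one sees by splitting the sum at $|k|=nq/2$. By (7.1), at most $Cn$ of these terms share a frequency. Now (5.1) yields
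$$\gamma\|Z-Z_2-r\|_*^2\le C\gamma\Bigl(\varepsilon^2+\frac1{qn}\Bigr)\le C(1+\gamma q\varepsilon)\le C\Phi_\theta(\gamma)^2.\qquad∎$$

### 7.2. Lower bound

The penalty produces a flux whose increments are controlled by the error. This flux must be small wherever two grid planes nearly coincide, yet large on average. It must therefore vary, and this forces an error.

We recall from [19] that every convergent $p/q$ of $\theta$ satisfies $|\theta-p/q|\le q^{-2}$. If a next convergent exists and has denominator $q^+$, then $|\theta-p/q|\le1/(qq^+)$.

**Lemma 7.2.** *If $u$ is not multilinear in $D$, then $E^-(\gamma)\ge c\,\Phi_\theta(\gamma)$.*

*Proof.* We may assume that $\partial_{11}u\not\equiv0$ in $D$. In each cell $\partial_1u_h$ is independent of $x_1$, so $E^-(\gamma)\ge c$. It therefore suffices to prove $\Phi_\theta(\gamma)\le CT$ for $\gamma\ge1$, where $T=E^-(\gamma)+1$. We pass to a subsequence on which $e_h\le Th$.

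*Step 1: reduction to one dimension.* Write $x=(x_1,x')$. Choose a closed interval $I$ and $\psi\in C_c^\infty(\mathbb R^{d-1})$ with $I\times\operatorname{supp}\psi\subset D$, such that $U=\int u\psi\,dx'$ satisfies $1\le U''\le2$ on $I$. Let $\psi_h$ be the background interpolant of $\psi$, and set $w=\int u_h\psi_h\,dx'$. Then $w$ is piecewise linear and $|w-U|_{1,I}\le CTh$.

Write $\pi_H=\pi_1\otimes\pi'$, $\kappa_1=I-\pi_1$ and $\kappa'=I-\pi'$. Let $v_1$ be piecewise linear on the background grid and supported in $I$, and let $v=v_1\psi_h$. Then
$$(\kappa u_h,\kappa v)_H=(\kappa_1w,v_1)+(\kappa u_h,\pi_1v_1\otimes\kappa'\psi_h)_H.$$
Lemma 3.1 gives $\|\kappa u_h\|_0=o(h)$, and $\|\kappa'\psi_h\|_0\le Ch^2$. Using (3.2) with $z=u_h$, (P2) and the interior form of (3.3), we obtain for small $h$
$$\rho\,|(\kappa_1w,v_1)|\le CTh\,|v_1|_1. \tag{7.10}$$

Regard $r=h^{-2}\kappa_1w$ as a function of $t$. Let $R$ solve $R''=r$ in each immersed cell and vanish at the immersed nodes. Since $r$ is orthogonal to the immersed basis functions, $R$ is $C^1$. Put
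$$\sigma_i=\gamma\theta^2R(i),\qquad y_i=\theta i+s.$$
On each immersed cell, $|R|$ and $|R'|$ are at most $C$ times the $L^2$ norm of $r$ on that cell. If $\mathcal C_i$ is an immersed cell containing $i$, it follows that
$$|\sigma_i|\le C\gamma\,[\![y_i]\!]\,\|r\|_{L^2(\mathcal C_i)}. \tag{7.11}$$

For sequences, write $\langle z\rangle=h\sum z_i$ over the nodes in $I$, $\|z\|^2=\langle z^2\rangle$, and $\Delta z_i=z_{i+1}-z_i$. Fix a nonzero smooth $\varphi(x_1)$ with values in $[0,1]$ and support inside $I$. By (P1) and (P2), $h\int r^2dt$ stays bounded on a neighborhood of this support. Derivatives of $\varphi$ in $t$ are $O(h)$, so the terms containing them below are $o(1)$.

After an integration by parts, (7.10) reads $|\langle\Delta\sigma\,\Delta z\rangle|\le CT\|\Delta z\|$, where $z$ is the vector of nodal values of $v_1$. Taking $z=\varphi^2\sigma$ gives
$$\|\varphi\,\Delta\sigma\|\le CT. \tag{7.12}$$

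Let $J_i$ be the second difference of $w/h^2$ at the node $i$, and let $g=\Delta(w-U)/h^2$. Then
$$J_i=\bar J_i+g_i-g_{i-1},\qquad1\le\bar J_i\le2,\qquad\|g\|\le CT. \tag{7.13}$$
If $S\in H^2$ has compact support and vanishes at the immersed nodes, then
$$\int rS''\,dt=\sum_iJ_iS(i). \tag{7.14}$$
We now bound $X:=h\int\varphi^2r^2dt$ from both sides.

*Step 2: upper bound for $X$.* Apply (7.14) to $\varphi^2R$, sum by parts, and use (7.12) and (7.13):
$$\gamma\theta^2X=\langle\varphi^2\sigma J\rangle+o(1)\le C\|\varphi\sigma\|+CT^2.$$
Let $N$ be the denominator of a convergent of $\theta$. Any $N$ consecutive integers include one with $[\![y_i]\!]\le2/N$. Divide the integers into blocks of length $N$. Use (7.11) at one such node in each block, and the discrete Poincaré inequality for the other nodes. This gives
$$\|\varphi\sigma\|^2\le C\gamma^2X/N+CN^2T^2.$$
By Young's inequality,
$$\gamma X\le C(\gamma/N+NT+T^2). \tag{7.15}$$

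*Step 3: lower bound for $X$.* Let $q\in\mathbb N$ be such that $k\theta\notin\mathbb Z$ for $0<k\le q$. Fix $\vartheta\in C_c^\infty(-\frac12,\frac12)$ with $\vartheta(0)=1$, and set
$$S(t)=\sin\bigl(\pi(\theta t+s)\bigr)\sum_ic_i\,\vartheta(t-i),\qquad c_i=\frac{\sin^2\pi qy_i}{\sin\pi y_i},$$
with $c_i=0$ if $y_i\in\mathbb Z$. Then $S$ vanishes at the immersed nodes, $S(i)=\sin^2\pi qy_i$, and $|\Delta S|\le\pi[\![q\theta]\!]$. Fejér's identity gives
$$c_i^2\le\sum_{|k|<q}(q-|k|)\,e^{2\pi\mathrm iky_i}.$$

For $0<|k|\le q$ we have $\langle\varphi^2e^{2\pi\mathrm iky}\rangle=o(1)$, uniformly in $s$. Hence $\langle\varphi^2c^2\rangle\le Cq$, and $\langle\varphi^2S\rangle\to\frac12\int\varphi^2dx_1$. Apply (7.14) to $\varphi^2S$ and use (7.13):
$$c-C[\![q\theta]\!]T\le C(qX)^{1/2}+o(1).$$
So there is a constant $K_1\ge1$ such that $[\![q\theta]\!]\le1/(K_1T)$ implies $X\ge c/q$ for small $h$. For such $q$, (7.15) gives
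$$\gamma/q\le K_2(\gamma/N+NT+T^2). \tag{7.16}$$
Here $K_1$ and $K_2\ge1$ are independent of $\gamma$, $\theta$, $q$ and $N$.

*Step 4: conclusion.* Suppose first that no convergent has a denominator above $2K_1K_2T$. Then $\theta$ is rational with denominator at most $2K_1K_2T$, and $\Phi_\theta(\gamma)\le2K_1K_2T$.

Otherwise, let $N$ be the first denominator above $2K_1K_2T$, and let $p'/q'$ be the preceding convergent. Let $q\le q'$ be the largest denominator not exceeding $K_1T$. Then $[\![q\theta]\!]\le1/(K_1T)$, and $k\theta\notin\mathbb Z$ for $0<k<N$. So (7.16) applies. Since $N\ge2K_2q$ and $N\ge T$, it gives $\gamma/(qN)\le4K_2T$. Therefore
$$\Phi_\theta(\gamma)\le q'+\frac\gamma{q'N}\le(2K_1+4)K_2T.\qquad∎$$

### 7.3. Interplay between clustering and accuracy

**Theorem 7.3.** *Let the grids be aligned, and suppose that $u$ is not multilinear in $D$. For all $\gamma\ge0$,*
$$c\,\Phi_\theta(\gamma)\le E^-(\gamma)\le E^+(\gamma)\le C\,\Phi_\theta(\gamma),$$
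*where $c$ and $C$ are independent of $\gamma$ and of the mesh ratio $\theta\in[1/\theta_*,\theta_*]$.*

*Proof.* Combine Theorem 5.3 with Lemmas 7.1 and 7.2. ∎

**Proposition 7.4.** *Let $\gamma\ge1$.*

1. *The function $\Phi_\theta$ is bounded if and only if $\theta$ is rational.*
2. *Always $\Phi_\theta(\gamma)\le2\gamma^{1/2}$. For $\theta=1+\gamma^{-1/2}$ one has $\Phi_\theta(\gamma)\ge\frac12\gamma^{1/2}$.*
3. *If $\inf_qq[\![q\theta]\!]>0$, as for $\theta=\sqrt2$, then $\Phi_\theta(\gamma)$ is comparable to $\gamma^{1/3}$, with constants depending on $\theta$.*
4. *For $0<\delta<1$, the bounds $\delta\gamma^{1/3}\le\Phi_\theta(\gamma)\le\gamma^{1/3}/\delta$ hold for all $\theta\in[1/\theta_*,\theta_*]$ outside a set of measure at most $C\delta^3$. This set depends on $\gamma$.*

*Proof.* The first claim follows from (1.3). For the others we use Dirichlet's theorem: for $T\ge1$ there is $q\le T$ with $[\![q\theta]\!]\le1/T$.

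Taking $T=\gamma^{1/2}$ gives the upper bound in the second claim. For $\theta=1+\gamma^{-1/2}$, every fraction with $q\le\frac12\gamma^{1/2}$ is at distance at least $\gamma^{-1/2}$ from $\theta$. This gives the lower bound.

In the third claim, $q+c\gamma/q^2\ge c\gamma^{1/3}$ gives the lower bound. For the upper bound take $T=\gamma^{1/3}$, and note that the hypothesis forces $q\ge cT$.

For the last claim, suppose first that $\Phi_\theta(\gamma)<T:=\delta\gamma^{1/3}$. Then $[\![q\theta]\!]<qT/\gamma$ for some $q<T$. Such $\theta$ have measure at most $CT^3/\gamma=C\delta^3$.

Suppose next that $\Phi_\theta(\gamma)>T:=\gamma^{1/3}/\delta$. We may assume $\delta\le\frac12$, so that $T\ge2$. Choose $q\le T/2$ with $[\![q\theta]\!]\le2/T$. Then $2\gamma/(qT)>T/2$, so $q<4\gamma/T^2$. Such $\theta$ have measure at most $C\gamma/T^3=C\delta^3$. ∎

**Remark 7.5.** For given boxes the attainable mesh ratios are dense, and $\Phi_\theta(\gamma)$ is continuous in $\theta$. So the bound $C(1+\gamma^{1/2})$ of Remark 5.4 cannot be improved uniformly in $\theta$. By Proposition 4.1, the error constant is of order $(1-\eta)^{-1/2}$ for the worst ratio, and of order $(1-\eta)^{-1/3}$ for most ratios.

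## 8. Conclusions, practical guidelines and outlook

For equal-order multilinear elements on two Cartesian grids, the unprojected augmentation of [1] retains first-order interior convergence for every fixed $\gamma$. It also clusters the spectrum of the ideal preconditioner at the rate $1/\gamma$. What this clustering costs depends on the relative position of the grids.

On aligned grids the cost is $\Phi_\theta(\gamma)$, which can be evaluated before any matrix is assembled. It stays of order $q$ if the mesh ratio is within $q/\gamma$ of a fraction $p/q$. It is of order $\gamma^{1/3}$ for most ratios. On almost every pair of rotated grids the cost is bounded in $\gamma$, although convergence still requires $\gamma h^2\to0$.

The results on the error constant are asymptotic: the mesh size below which they apply depends on $\gamma$ and $\Theta$. We have not tracked the dependence on the coefficient contrast, and we report no numerical experiments. Unstructured immersed meshes, higher-order elements and the modified preconditioner of [2] are not covered.
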